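# Two-Step Convergence and Arbitrary Local Poincaré Maps, up to One Rank Condition, for the Discrete Invariant Gait of a 3D Point-Mass Biped

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the discrete invariant gait of Razavi, Bloch, Chevallereau and Grizzle, the 3D Linear Inverted Pendulum (LIP) can self-synchronize, but it is only neutrally stable in kinetic energy. This paper determines what can be gained locally by letting the leg length be another smooth function of the leg direction. The level periodic gait, the foot placement, the switching rule and the impact-free change of support are all kept. For every step length, step width and synchronized gait, a smooth map fixing the gait is locally the exact Poincaré map of such a constraint if and only if its Jacobian does not annihilate one explicit vector. In particular, one fixed holonomic constraint removes every sufficiently small velocity error exactly in two steps, and none does so in one. For the smaller class of constraints that are height functions $z=z(x,y)$ near the gait, the infimum of the spectral radius is found in closed form. It is always below one, but tends to one at high speed. The results concern the point-mass model and place no bound on the derivatives of the constraint.

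## I. Introduction

For planar bipeds with one degree of underactuation, the Poincaré maps produced by holonomic virtual constraints are known: they are affine in the squared angular momentum [2]. Much less is known in three dimensions. Razavi et al. [1] studied the 3D LIP [3] under a gait in which every step starts at the same position $(-x_0,y_0)$ relative to the stance foot. They proved that the sagittal and frontal motions self-synchronize locally if $y_0>x_0$, while one eigenvalue stays equal to $1$. Asymptotic stability was later obtained by adding asymmetries such as impact losses [4], by using the measured velocity in the change of support [5], and, numerically, by vertical oscillations of the mass [6], [7]. Chevallereau, Grizzle and Shih [8] observed that different constraints can give the same 3D orbit different eigenvalues, and Akbari Hamed, Buss and Grizzle [9] made this into a numerical design method. These works seek asymptotic convergence. Exact recovery in two steps is known for a 3D spring-mass runner whose inputs are recomputed at each step from the measured state [10].

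The aim of this paper is to find all the local Poincaré maps that are compatible with the gait and the discrete phase of [1]. The only freedom allowed is one fixed smooth relation between the length and the direction of the stance leg. We show that there is a single obstruction: the Jacobian cannot annihilate a velocity error parallel to $(-x_0,y_0)$. Every other smooth map fixing the gait occurs exactly on some neighborhood of it (Theorem 12). This removes the condition $y_0>x_0$ and replaces neutral stability by exact convergence in two steps, which is optimal. The constraint surfaces may overhang. If overhangs along the gait are forbidden, as they are for the height functions of [6], there is a sharp lower bound on the spectral radius, and it is positive for fast gaits (Theorem 7).

The difficulty is that a one-parameter family of perturbed motions passes through a typical point of the surface, and a holonomic constraint must serve all of them at once. This differs from the realization of diffeomorphisms by feedback of the full state [11]. We reduce the linearized problem to the inversion of a generalized Radon transform, using the method of Beylkin [12], and finish with the Nash–Moser iteration [13], [14].

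Section II reduces a step to a scalar differential equation. Section III gives the optimal rate for height functions. Section IV proves the realization theorem, and Section V concludes.

## II. Discrete Invariance with a Leg-Length Constraint

A unit point mass at $\boldsymbol r=(x,y,z)$ is supported by a massless telescopic leg whose point foot is at the origin. Thus
$$\ddot{\boldsymbol r}=F\boldsymbol r-(0,0,g),$$
where $F$ is the leg force per unit length. Fix $x_0,y_0,z_0>0$, and put $r_0^2=x_0^2+y_0^2$ and $\omega^2=g/z_0$.

We use the $(x_0,y_0)$-invariant gait of [1]. A step starts at $(-x_0,y_0,z_0)$ with a horizontal velocity $v=(\dot x,\dot y)$, and ends when $x^2+y^2$ returns to $r_0^2$. In the frame of the new foot, the next step starts at the same point with velocity $(\dot x^-,-\dot y^-)$.

The 3D LIP is the case $z\equiv z_0$. Its synchronized periodic gaits are
$$x=x_0\frac{\sinh\omega t}{\sinh T},\qquad y=y_0\frac{\cosh\omega t}{\cosh T},\qquad |\omega t|\le T. \tag{1}$$
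Fix any $T>0$. The initial velocity of (1) is $v^*=\omega(x_0\coth T,-y_0\tanh T)$. Let $\Gamma$ be its path in the $(x,y)$ plane, and set
$$\mu=\sinh^2T,\qquad \beta=\frac{\mu y_0^2}{\mu r_0^2+x_0^2}.$$
Throughout, smooth means $C^\infty$.

**Definition 1.** (Admissible Constraint) An *admissible constraint* is a relation
$$z=h\!\left(\frac{z_0x}{z},\frac{z_0y}{z}\right), \tag{2}$$
where $h:\mathbb R^2\to(0,\infty)$ is smooth, equals $z_0$ on $\Gamma$, and equals $z_0$ outside a compact subset of the open disc $x^2+y^2<r_0^2$. Its *Poincaré map* $P_h$ sends the initial velocity of a step to that of the next step.

**Remark 2.** Relation (2) prescribes the leg length as a function of the leg direction. The output $o=\log z-\log h$ satisfies $\boldsymbol r\cdot\nabla o=1$, so a unique smooth $F$ keeps the motion on the surface. The gait (1) is still a solution, with $F=\omega^2$, so the leg force is positive on nearby motions. Those motions are level near both ends of the step, and the change of support involves no impact. The map $P_h$ is smooth near its fixed point $v^*$. The Poincaré map of [1] also records the position on the switching circle, which has no effect on the next step.

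We now eliminate time by a projective change of variables, in the manner of Binet's equation. Let $(X,Y,Z)=(x/x_0,y/y_0,z/z_0)$, measure time in units of $1/\omega$, and define
$$s=X/Y,\qquad \eta=Z/Y,\qquad \ell=Y\dot X-X\dot Y.$$
A prime denotes $d/ds$. On the gait (1), $s$ runs over $[-1,1]$, and
$$\ell_*^{-2}=\mu(1+\mu),\qquad \eta_*(s)=\sqrt{1+\mu(1-s^2)}.$$
The function $f=-\eta_*''=\ell_*^{-2}\eta_*^{-3}$ is positive and even, and $\int_{-1}^1f=2\mu$. As coordinates for the initial velocity, centered at $v^*$, we take
$$a_1=\mu+\dot Y/\ell,\qquad a_2=\ell_*^2/\ell^2-1,$$
where $\ell=\dot X+\dot Y$ at the start of the step. Varying $a_1$ alone keeps $\ell$ fixed, so it moves $v$ parallel to $(-x_0,y_0)$.

Let $G_\flat(s,w)=\ell_*^{-2}(\eta_*(s)-w)^{-3}-f(s)$. Call a function $G(s,w)$ *admissible* if it is smooth near $[-1,1]\times\{0\}$, vanishes at $w=0$, and equals $G_\flat$ for $s$ near $\pm1$.

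**Proposition 3.** *Under an admissible constraint, the deviation $w=\eta_*-\eta$ satisfies*
$$w''=(1+a_2)G(s,w)+a_2f(s),\qquad w(-1)=0,\quad w'(-1)=a_1, \tag{3}$$
*for an admissible $G$. Conversely, every admissible $G$ arises in this way near $[-1,1]\times\{0\}$, and $\sup|h-z_0|$ can be taken arbitrarily small.*

*Proof.* The equations of motion give $\dot\ell=0$, $\dot s=\ell/Y^2$ and $\frac{d}{dt}(Y\dot Z-Z\dot Y)=-Y$. Since $Y\dot Z-Z\dot Y=\ell\eta'$, we get $\eta''=-Y^3/\ell^2$. The constraint reads
$$Y=Y(s,\eta)=\frac{h(x_0s/\eta,\;y_0/\eta)}{z_0\eta}.$$
Hence (3) holds with $G=\ell_*^{-2}Y(s,\eta_*-w)^3-f$. Equivalently,
$$(h/z_0)^3=1+\ell_*^2\eta^3(G-G_\flat).$$
For the converse, multiply $G-G_\flat$ by a cutoff in $w$ that equals $1$ near $0$. Define $h$ by the last formula, and put $h=z_0$ elsewhere. If the cutoff is narrow, $h$ is admissible and close to $z_0$. ∎

Write $E_G(a)=(w(1),w'(1))$ for the endpoint map of (3). Put $q=G_w(\cdot,0)$. For the 3D LIP this is $q_\flat=3\ell_*^{-2}\eta_*^{-4}>0$. Define $A,B,C$ by
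$$A''=qA,\qquad B''=qB+f,\qquad C''=qC, \tag{4}$$
with $(A,A')=(0,1)$, $(B,B')=(0,0)$ and $(C,C')=(1,0)$ at $s=-1$. Then $w=Aa_1+Ba_2+O(|a|^2)$ and $CA'-C'A\equiv1$.

**Proposition 4.** *In the coordinates $a$ we have $P_h(a)=\Psi(E_G(a),a_2)$ near $0$, where $\Psi$ is smooth and independent of $h$, and $\Psi(\cdot,a_2)$ is a local diffeomorphism. The Jacobian of $P_h$ at $0$ is*
$$J=\begin{pmatrix}\beta A-A'&\beta B-B'\\ 2A&1+2B\end{pmatrix}_{s=1}. \tag{5}$$

*Proof.* Near $s=1$ the motion is level. Therefore $(w,w')$ at $s=1$ and $a_2$ determine the state at the switch, independently of $h$.

For level motion, $\dot X=\ell(\eta-s\eta')$ and $\dot Y=-\ell\eta'$. Let $N=\eta+(1-s)\eta'$ at the switch. The next step has $\ell^+=\dot X-\dot Y=\ell N$, so
$$a_1^+=\mu+\eta'/N,\qquad a_2^+=(1+a_2)/N^2-1.$$
The switching curve is $r_0^2\eta^2=x_0^2s^2+y_0^2$, which has slope $x_0^2/r_0^2$ at $(1,1)$. Also $\eta_*'(1)=-\mu$ and $f(1)=\mu(1+\mu)$. To first order, with $w,w'$ taken at $s=1$, the switch occurs at $s=1+\delta s$, where
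$$\delta s=-\frac{w}{\mu+x_0^2/r_0^2},\qquad \eta'=-\mu-w'-\mu(1+\mu)\,\delta s,\qquad N=1-w.$$
The linear part of $\Psi$ is thus $(\beta w-w',\;a_2+2w)$. This is invertible in $(w,w')$ and gives (5). ∎

**Remark 5.** For the 3D LIP,
$$(A,A',B,B')(1)=\big(2+4\mu,\;1+6\mu+4\mu^2,\;2\mu(1+\mu),\;2\mu(1+\mu)^2\big).$$
The eigenvalues of (5) are then $1$ and $-(1+2\mu)(1-2\beta)$. These are the energy and synchronization eigenvalues of [1].

## III. The Optimal Rate for Height Functions

**Definition 6.** (Upright Constraint) An admissible constraint is *upright* if its tangent plane is nowhere vertical along the gait. Equivalently, near the gait the surface is a smooth graph over the $(x,y)$ plane.

The map $(s,\eta)\mapsto(X,Y)=(sY,Y)$ has Jacobian determinant $YY_\eta$, and $q=-3\ell_*^{-2}Y^2Y_\eta$. Since $q=q_\flat>0$ near $s=\pm1$, a constraint is upright if and only if $q>0$ on $[-1,1]$.

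**Theorem 7.** *Let $\kappa=\max\{0,\,1-2\beta-4\mu\}$. The infimum of the spectral radius of $DP_h(v^*)$ over all upright constraints is*
$$\rho_*=\sqrt{\frac{\kappa(1+4\mu)}{\kappa+4\mu}}<1.$$
*If $\kappa>0$, the infimum is not attained.*

*Proof.* We have $\rho_*<1$ because $\kappa<1$.

*Step 1: the lower bound.* Suppose $\kappa>0$ and $q>0$, and let $\alpha=A'(1)$. The function $A$ is strictly convex, so $0<A(s)<\alpha(s+1)$ for $s>-1$. Also $B\ge0$, so $B''\ge f$ and
$$B(1)\ge\int_{-1}^1(1-s)f\,ds=2\mu.$$
Using $(AB'-A'B)'=Af$ in (5), we obtain
$$\det J=\beta A(1)-\alpha+2\int_{-1}^1Af\,ds<-\alpha\kappa,$$
$$\det(I-J)=2\int_{-1}^1Af\,ds-2B(1)<4\mu(\alpha-1).$$
Thus the eigenvalues are $\rho_1>0$ and $-\rho_2<0$, and
$$(1-\rho_1)(1+\rho_2)+4\mu<4\mu\alpha<4\mu\rho_1\rho_2/\kappa.$$
Dividing by $\rho_1\rho_2$ gives
$$\Big(\frac1{\rho_1}-1\Big)\Big(\frac1{\rho_2}+1\Big)+\frac{4\mu}{\rho_1\rho_2}<\frac{4\mu}{\kappa}.$$
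We may assume that $\rho=\max(\rho_1,\rho_2)\le1$. The left side decreases in each variable on $(0,1]$, so it is at least $(1+4\mu)/\rho^2-1$. Hence $\rho>\rho_*$.

*Step 2: sharpness.* Now let $\kappa\ge0$. Choose $\nu\ge0$ with $1-2(\beta-\nu)-4\mu=\kappa$, and put $\alpha=(1+4\mu)/(\kappa+4\mu)>1$.

First let $q$ consist of two point masses: $(\alpha-1)/\delta$ at $s=-1+\delta$, and $\nu$ at $s=1-\delta$. The first raises $A'$ from $1$ to $\alpha$. It changes $B'$ by only $O(\delta)$, since $B(-1+\delta)=O(\delta^2)$. As $\delta\to0$,
$$(A,A',B,B')(1)\to(2\alpha,\;\alpha+2\alpha\nu,\;2\mu,\;2\mu+2\mu\nu).$$
The limit of $J$ has trace $1+4\mu-\alpha(\kappa+4\mu)=0$ and determinant $-\alpha\kappa=-\rho_*^2$.

For fixed $\delta$, replace the masses by narrow smooth bumps. Add a smooth positive function of small integral that equals $q_\flat$ near $\pm1$. The endpoint values in (4) change arbitrarily little. By Proposition 3, $G=G_\flat+(q-q_\flat)w$ comes from an admissible constraint, and that constraint is upright. ∎

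So a height function can exponentially stabilize every gait (1), for any step width and without impact. The rate is limited, however. For fixed $x_0,y_0,z_0$ and $\mu\to0$,
$$1-\rho_*\sim4\mu^2\,(2+y_0^2/x_0^2),$$
which is of the order of the inverse fourth power of the forward speed. The next section shows that this limit disappears when $q$ may change sign.

## IV. Realization of a Prescribed Poincaré Map

By Proposition 4, it is enough to prescribe $E_G$. We first prescribe its derivative, then solve the linearized equation for the remainder, and finally iterate.

### A. The Linear Part

A *frame* is a value of $(A,A',B,B',C,C')$ with $CA'-C'A=1$.

**Lemma 8.** *Let $-1\le s_0<s_1\le1$. Any frame at $s_0$ is carried by (4) to any frame at $s_1$, for some smooth $q$ that equals $q_\flat$ near $s_0$ and $s_1$.*

*Proof.* We use the classical amplitude and phase representation of Ermakov and Milne. Write $W=C+iA=\sqrt p\,e^{i\theta}$. The Wronskian condition $\operatorname{Im}(\overline WW')=1$ says that $ds/d\theta=p$. Conversely, a smooth $p>0$ on $[\theta_0,\theta_1]$ with integral $s_1-s_0$ defines $s(\theta)$, then $W(s)$, and then a real function $q=W''/W$.

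The pair $(B,B')$ is determined by $WB'-W'B$, whose derivative is $fW$. We must therefore give $W$ prescribed germs at both ends, and give a prescribed complex value to
$$\mathcal I=\int_{\theta_0}^{\theta_1}f(s(\theta))\,p(\theta)^{3/2}e^{i\theta}\,d\theta.$$

The two frames and $q_\flat$ determine $\theta_0,\theta_1$ modulo $2\pi$, and the germs of $p$ there. Take $\theta_1-\theta_0$ so large that the interval contains four points $\vartheta_j=\vartheta_0+j\pi/2$, $0\le j\le3$, with $\vartheta_0\in2\pi\mathbb Z$, all at distance more than $1$ from its ends. Choose a smooth $p_0>0$ with the required germs and $\int p_0<s_1-s_0$. Choose a smooth $b\ge0$ supported in $[-\frac12,\frac12]$ with $4\int b=s_1-s_0-\int p_0$. For $N_j\ge1$, let
$$p(\theta)=p_0(\theta)+\sum_{j=0}^3N_j\,b\big(N_j(\theta-\vartheta_j)\big).$$
This has the required germs and integral.

On the $j$-th bump, write $\theta=\vartheta_j+t/N_j$ with $|t|\le\frac12$. Then
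$$s=\bar s_j+\int_{-1/2}^tb+O(1/N_j),\qquad p^{3/2}=(N_jb(t))^{3/2}+O(N_j^{1/2}),$$
where $\bar s_j$ does not depend on $N_0,\dots,N_3$. Off the bumps the integrand is bounded. Hence, uniformly in the $N_j$,
$$\mathcal I=\sum_{j=0}^3 i^jk_j\sqrt{N_j}+O(1),$$
with constants $k_j>0$.

For $\zeta\in\mathbb C$, choose $N_j$ by $k_j\sqrt{N_j}=\max_lk_l+\max\{0,\operatorname{Re}(i^{-j}\zeta)\}$. The sum above then equals $\zeta$, so $\mathcal I-\zeta$ is a bounded continuous function of $\zeta$. By Brouwer's theorem, $\mathcal I$ takes every complex value. ∎

Let $e(s)=(A(s),B(s))$. To first order, the position at phase $s$ reveals only the component $e(s)\cdot a$ of the velocity error. The next lemma makes every component visible twice, with different effects on the endpoint.

**Lemma 9.** *Let $M$ be a real $2\times2$ matrix with nonzero first column. There is a smooth $q$, equal to $q_\flat$ near $\pm1$, such that $\begin{pmatrix}A&B\\A'&B'\end{pmatrix}(1)=M$ and the following holds.*

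$(\ast)$ *Every $\xi\in\mathbb R^2\setminus\{0\}$ can be written as $\xi=\lambda e(s)=\tilde\lambda e(\tilde s)$, where $s,\tilde s\in(-1,1)$, $\det(e,e')\neq0$ at both points, and $\lambda C(s)\ne\tilde\lambda C(\tilde s)$.*

*Proof.* Put $q=q_\flat$ on four short disjoint closed intervals in $(-1,1)$. On each, let $\phi_1,\phi_2$ solve $\phi''=q_\flat\phi$ with data $(1,0)$ and $(0,1)$ at the midpoint. Let $\phi_0$ solve $\phi''=q_\flat\phi+f$ with zero data there. On the four intervals, prescribe the four solutions
$$(A,B,C)=(\phi_1,\;N\phi_2+\phi_0,\;\pm\phi_1-\phi_2),$$
$$(A,B,C)=(N\phi_2,\;\pm\phi_1+\phi_0,\;\phi_1/N).$$
All satisfy $CA'-C'A=1$. Take the intervals short enough, and then take $N$ large.

On the first two intervals, $B/A$ has nonzero derivative and its range contains $[-1,1]$, while $C/A$ has the sign $\pm$. Since $\lambda C=\xi_1C/A$, this proves $(\ast)$ for $|\xi_2|\le|\xi_1|$. On the other two intervals the same holds for $A/B$ and $C/B$, which covers $|\xi_1|\le|\xi_2|$.

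Since its first column is nonzero, $M$ can be completed to a frame at $s=1$. Lemma 8 now fills the five gaps. ∎

### B. An Integral Equation

Fix $q$ as in Lemma 9. Let $\Sigma_r=[-r,r]^2$ and $\Pi=[-1,1]\times[-\bar t,\bar t]$, where $\bar t=1+\max|e(s)\cdot a|$ over $s\in[-1,1]$ and $a\in\Sigma_2$. Points of $\Pi$ are written $(s,t)$.

We write $|\cdot|_k$ for the $C^k$ norm, and $c,c_k$ for constants that may change from line to line. We use three standard facts on compact rectangles; see [14, Part II].

1. *Interpolation.* $|u|_j\le c_k|u|_0^{1-j/k}|u|_k^{j/k}$ for $0\le j\le k$. The same holds for Sobolev norms on $\mathbb R^2$.
2. *Tame bounds.* The $C^k$ norm of a product, composition or inverse is at most $c_k$ times one plus the sum of the $C^k$ norms of the data. This requires the data to be bounded in $C^1$ and, for an inverse, the inverse Jacobian to be bounded. By Gronwall's inequality the same bound holds for flows over bounded intervals.
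3. *Extension and smoothing.* There is a linear extension operator to functions with fixed compact support that is bounded in every $C^k$. There are linear smoothing operators $\pi_R$, $R\ge1$, such that for $j\le k$,
$$|\pi_Ru|_k\le c_kR^{k-j}|u|_j,\qquad |u-\pi_Ru|_j\le c_kR^{j-k}|u|_k.$$

**Proposition 10.** *Let $m=16$. There is a compact set $I_0\subset(-1,1)$ with the following property. Suppose that $w(s,a)$ and $\mathsf C(s,a)$ are smooth real functions on $[-1,1]\times\Sigma_2$, sufficiently close in $C^m$ to $e(s)\cdot a$ and $C(s)$. Then there is a linear operator $S:C^\infty(\Sigma_1,\mathbb R^2)\to C^\infty(\Pi)$ such that $S\gamma=0$ for $s\notin I_0$,*
$$\int_{-1}^1\begin{pmatrix}\partial_{a_1}w\\ \mathsf C\end{pmatrix}(s,a)\;(S\gamma)\big(s,w(s,a)\big)\,ds=\gamma(a)\qquad(a\in\Sigma_1), \tag{6}$$
*and, with constants independent of $w$ and $\mathsf C$,*
$$|S\gamma|_k\le c_k\Big(|\gamma|_{k+m}+\big(|w|_{k+m}+|\mathsf C|_{k+m}\big)|\gamma|_m\Big). \tag{7}$$

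*Proof. Step 1: weights.* We construct $n_1,n_2\in C_c^\infty(-1,1)$, supported where $\det(e,e')\ne0$, such that for all $\xi\ne0$,
$$\sum_{(s,\lambda):\,\lambda e(s)=\xi}\frac1{|\det(e,e')|}\begin{pmatrix}n_1&n_2/(i\lambda)\\ i\lambda Cn_1&Cn_2\end{pmatrix}=I. \tag{8}$$
The sum is over $s$ in the supports.

By the implicit function theorem, the two solutions in $(\ast)$ continue smoothly to a double cone around any given $\xi$. Each of $s,\tilde s$ is a coordinate on the corresponding arc of the projective line. Cover the projective line by finitely many such arcs, and take a subordinate partition of unity.

For a member $\vartheta$ of the partition, let $\Delta=\tilde\lambda C(\tilde s)-\lambda C(s)$. Define one piece of $(n_1,n_2)$ near $s$ and one near $\tilde s$ by
$$\frac{\vartheta\,|\det(e,e')(s)|}{\Delta}\big(\tilde\lambda C(\tilde s),\,-\lambda\big),\qquad \frac{\vartheta\,|\det(e,e')(\tilde s)|}{\Delta}\big(-\lambda C(s),\,\tilde\lambda\big).$$
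These expressions depend only on the line through $\xi$, so they are functions of $s$ and of $\tilde s$, respectively. Together they contribute $\vartheta I$ to (8). Let $(n_1,n_2)$ be the sum of all pieces, and let $I_0$ be the union of their supports.

*Step 2: an approximate inverse.* Fix a smooth $\chi$ supported in the interior of $\Sigma_2$, with $\chi=1$ on $\Sigma_1$. For smooth $\psi=(\psi_1,\psi_2)$ on $\mathbb R^2$, define
$$U(s,t)=\frac1{4\pi^2}\int_{\mathbb R}\int_{\mathbb R^2}e^{i\lambda(t-w(s,b))}\,|\lambda|\,\chi(b)\Big(n_1(s)\psi_1(b)+\frac{n_2(s)\psi_2(b)}{i\lambda}\Big)db\,d\lambda.$$
For $s\in I_0$, the gradient $\nabla_bw$ is bounded away from zero.

A derivative of $U$ of order $k$ is a sum of terms with an extra factor $\lambda^j$, $j\le k$, and at most $k-j$ derivatives falling on factors $\partial_sw$. For $|\lambda|>1$, integrate such a term by parts $j+3$ times in $b$. The $\lambda$ integral then converges absolutely, and at most $k+3$ derivatives in total fall on $\psi$ and $\nabla_{s,b}w$. So $U$ is smooth, and interpolation gives
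$$|U|_k\le c_k\big(|\psi|_{k+3}+|w|_{k+4}|\psi|_0\big). \tag{9}$$

For $a\in\Sigma_2$, put
$$\mathcal O\psi(a)=\int_{-1}^1\begin{pmatrix}U(s,w(s,a))\\ \mathsf C(s,a)\,U_t(s,w(s,a))\end{pmatrix}ds.$$
Following Kuranishi's device, write $w(s,a)-w(s,b)=(a-b)\cdot\bar e(s,a,b)$, where $\bar e$ is the mean of $\nabla w(s,\cdot)$ on the segment from $b$ to $a$. The function $\bar e$ is $C^1$-close to $e$. For each piece in Step 1 we may therefore substitute $\xi=\lambda\bar e$, with $d\xi=|\lambda|\,|\det(\bar e,\partial_s\bar e)|\,ds\,d\lambda$. This gives
$$\mathcal O\psi(a)=\frac1{4\pi^2}\iint e^{i(a-b)\cdot\xi}\,\sigma(a,b,\xi)\,\chi(b)\psi(b)\,db\,d\xi,$$
where $\sigma$ is the left side of (8) with $e,C$ replaced by $\bar e,\mathsf C(s,a)$. To justify the substitution, insert a smooth cutoff to $|\xi|\le R$ and let $R\to\infty$. Integration by parts in $b$ gives dominated convergence on both sides.

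Let $\tau=\chi(a)\chi(b)(\sigma-I)$. Let $\mathcal T_\tau$ be the operator in the last display with $\tau$ in place of $\sigma\chi(b)$. By Fourier inversion,
$$\mathcal O\psi=\psi+\mathcal T_\tau\psi\qquad\text{on }\Sigma_1. \tag{10}$$
The entry $\tau_{jl}$ is smooth for $\xi\ne0$ and homogeneous of degree $j-l$ in $\xi$. We take its norms on $|\xi|=1$. By the tame bounds,
$$|\tau|_k\le c_k\big(1+|w|_{k+2}+|\mathsf C|_k\big).$$
By (8), $|\tau|_8\to0$ as $(w,\mathsf C)\to(e\cdot a,C)$ in $C^m$.

*Step 3: inversion.* Let $\|\psi\|_k=\|\psi_1\|_{H^{k+1}}+\|\psi_2\|_{H^k}$. We claim that
$$\|\mathcal T_\tau\psi\|_0\le c\,|\tau|_8\|\psi\|_0 \tag{11}$$
for every amplitude with these homogeneities that is supported, in $(a,b)$, inside $\Sigma_2\times\Sigma_2$.

Expand $|\xi|^{l-j}\tau_{jl}$ in a Fourier series in $(a,b,\arg\xi)\in[-\pi,\pi]^5$. The coefficient of index $(\nu,\nu',\nu'')$ is at most $c|\tau|_8(1+|\nu|+|\nu'|+|\nu''|)^{-8}$. Let $\chi_1$ be a cutoff supported in $\Sigma_3$ and equal to $1$ on $\Sigma_2$. The corresponding operator is multiplication by $\chi_1e^{i\nu'\cdot b}$, followed by the Fourier multiplier $|\xi|^{j-l}e^{i\nu''\arg\xi}$, followed by multiplication by $\chi_1e^{i\nu\cdot a}$.

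Its norm from $H^{2-l}$ to $H^{2-j}$ is at most $c(1+|\nu|)(1+|\nu'|)$. This follows from Plancherel's theorem, except for the part $|\xi|\le1$ when $j-l=-1$. There the multiplier is integrable on $\mathbb R^2$, so it maps $L^1$ to functions bounded in $C^1$, which suffices because of the two cutoffs. Summing over $\mathbb Z^5$ proves (11).

We may thus assume that $\mathcal T_\tau$ has norm at most $\frac12$. For $\tilde\psi\in C_c^\infty$, let $\psi=(I+\mathcal T_\tau)^{-1}\tilde\psi$. Conjugating $\mathcal T_\tau$ by a small translation translates $\tau$ in $a$ and $b$ together. By (11), the conjugated operator depends smoothly on the translation. Hence so does the translate of $\psi$, and $\|\psi\|_k<\infty$ for all $k$. Differentiating the equation gives
$$\|\psi\|_k\le c_k\Big(\|\tilde\psi\|_k+\sum_{j=1}^k|\tau|_{8+j}\|\psi\|_{k-j}\Big).$$
By interpolation, the $j$-th summand is at most
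$$c_k\big(|\tau|_8\|\psi\|_k\big)^{1-j/k}\big(|\tau|_{8+k}\|\psi\|_0\big)^{j/k}.$$
Young's inequality lets us absorb $\|\psi\|_k$ on the left, so
$$\|\psi\|_k\le c_k\big(\|\tilde\psi\|_k+|\tau|_{k+8}\|\tilde\psi\|_0\big). \tag{12}$$

*Step 4: the operator $S$.* Given $\gamma$, let $\tilde\psi$ be the extension of
$$\Big(\int_0^{a_1}\gamma_1(t,a_2)\,dt,\;\gamma_2(a)\Big).$$
Form $\psi$ and $U$ as above, and put $S\gamma=\operatorname{Re}U_t$. By (10), $\mathcal O\psi=\tilde\psi$ on $\Sigma_1$. Differentiating the first component in $a_1$ and taking real parts gives (6). The bound (7) follows from (9), (12), the bound on $|\tau|_k$, and the Sobolev inequality $|\psi|_k\le c_k\|\psi\|_{k+2}$. ∎

### C. The Nonlinear Problem

**Proposition 11.** *Let $E$ be a smooth $\mathbb R^2$-valued map defined near $0\in\mathbb R^2$, with $E(0)=0$ and $\partial_{a_1}E(0)\ne0$. Then $E_G=E$ near $0$ for some admissible $G$.*

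*Proof. Step 1: rescaling.* Choose $q$ by Lemma 9 with $M=DE(0)$. Put
$$\bar G(s,t)=G_\flat(s,t)+(q-q_\flat)(s)\,t,\qquad G_\varepsilon(s,t)=\bar G(s,\varepsilon t)/\varepsilon.$$
The function $G_\varepsilon$ extends smoothly to $\varepsilon=0$, where it equals $q(s)t$. Fix $\chi_0\in C_c^\infty(-1,1)$ with $\chi_0=1$ on $I_0$. For $u\in C^\infty(\Pi)$ and $a\in\Sigma_2$, let $w(s,a)$ solve
$$w''=(1+\varepsilon a_2)\Big[G_\varepsilon(s,w)+\chi_0(s)\big(u(s,w)-u(s,0)\big)\Big]+a_2f, \tag{13}$$
with $w(-1)=0$ and $w'(-1)=a_1$. Define
$$\Phi(u)(a)=(w,w')(1,a)-E(\varepsilon a)/\varepsilon,\qquad a\in\Sigma_1.$$

It suffices to solve $\Phi(u)=0$ for one $\varepsilon>0$. Indeed,
$$G(s,t)=\bar G(s,t)+\varepsilon\chi_0(s)\big(u(s,t/\varepsilon)-u(s,0)\big)$$
is admissible, and $\varepsilon w(s,a/\varepsilon)$ solves (3). So $\Phi(u)=0$ gives $E_G=E$ on $\Sigma_\varepsilon$.

Let $d=m+3$. We work with $\varepsilon\le\delta$ and $|u|_d\le\delta$ for a small fixed $\delta$. All constants below are independent of $\varepsilon$ and $u$. At $\varepsilon=0$, $u=0$ we have $w=e(s)\cdot a$ and $\Phi=0$. Therefore the solutions of (13) stay in $\Pi$, and $|\Phi(0)|_m\le c\,\varepsilon$. Note also that $w(s,0)=0$ and $\Phi(u)(0)=0$.

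*Step 2: the Newton correction.* Let $\mathsf A(s,a)$ and $\mathsf C(s,a)$ solve the homogeneous variational equation of (13), with data $(0,1)$ and $(1,0)$ at $s=-1$. Since $a_1$ enters only through the initial data, $\mathsf A=\partial_{a_1}w$.

For small $\delta$, the triple $(w,\mathsf A,\mathsf C)$ is as close as we wish to $(e\cdot a,A,C)$ in $C^m$, so Proposition 10 applies. The $C^k$ norms of these three functions, of their $s$-derivatives, and of $\Phi(u)$ are at most $c_k(1+|u|_{k+1})$.

By variation of constants, the equation $D\Phi(u)\hat u=-\Phi(u)$ is equivalent to
$$\int_{-1}^1\begin{pmatrix}\mathsf A\\ \mathsf C\end{pmatrix}\chi_0(s)\big(\hat u(s,w)-\hat u(s,0)\big)\,ds=\gamma, \tag{14}$$
where
$$\gamma=\frac1{1+\varepsilon a_2}\begin{pmatrix}\mathsf A'&-\mathsf A\\ \mathsf C'&-\mathsf C\end{pmatrix}_{s=1}\Phi(u).$$
In particular $\gamma(0)=0$.

Try $\hat u=S\tilde\gamma$ with $\tilde\gamma(0)=0$. Apply (6) at $a$ and at $0$. The left side of (14) becomes $\tilde\gamma-K\tilde\gamma$, where
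$$K\tilde\gamma(a)=\int_{-1}^1\begin{pmatrix}\mathsf A(s,a)-\mathsf A(s,0)\\ \mathsf C(s,a)-\mathsf C(s,0)\end{pmatrix}(S\tilde\gamma)(s,0)\,ds.$$
We have $K\tilde\gamma(0)=0$. By (7), $|S\tilde\gamma|_0\le c|\tilde\gamma|_m$. Since $A$ and $C$ do not depend on $a$, for small $\delta$ we get
$$|K\tilde\gamma|_m\le\tfrac12|\tilde\gamma|_m,\qquad |K\tilde\gamma|_k\le c_k(1+|u|_{k+1})|\tilde\gamma|_m.$$
Thus $\tilde\gamma=\sum_{j\ge0}K^j\gamma$ converges in every $C^k$, and $V(u)=S\tilde\gamma$ solves (14). By (7),
$$|V(u)|_k\le c_k(1+|u|_{k+d}),\qquad |V(u)|_0\le c\,|\Phi(u)|_m. \tag{15}$$

The first and second variational equations of (13) show that $D\Phi$ and $D^2\Phi$ are bounded from the $C^d$ norm to the $C^m$ norm. If also $|u+\hat u|_d\le\delta$, Taylor's formula gives
$$|\Phi(u+\hat u)|_m\le c\big(|\hat u-V(u)|_d+|\hat u|_d^2\big). \tag{16}$$

*Step 3: iteration.* We follow Moser [13]. Let $R_0\ge2$, $R_{n+1}=R_n^{3/2}$, $u_0=0$, and
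$$\hat u_n=\pi_{R_n}V(u_n),\qquad u_{n+1}=u_n+\hat u_n.$$
As long as $|u_n|_d\le\delta$, (15) gives
$$1+|u_{n+1}|_{k+d}\le c_kR_n^d\big(1+|u_n|_{k+d}\big).$$
We have $R_0\cdots R_{n-1}\le R_n^2$, and $c_k^n/R_n^d$ is bounded. Hence
$$|V(u_n)|_k\le c_kR_n^{3d}\qquad\text{for every }k, \tag{17}$$
with constants independent of $n$ and $R_0$.

Suppose that $|\Phi(u_j)|_m\le R_j^{-6d}$ for all $j\le n$. By (15), $|\hat u_j|_d\le cR_j^{-5d}$ for these $j$, so $|u_{n+1}|_d\le\delta$ if $R_0$ is large. By (17) with $k=14d$, $|\hat u_n-V(u_n)|_d\le cR_n^{-10d}$. Then (16) gives
$$|\Phi(u_{n+1})|_m\le cR_n^{-10d}\le R_{n+1}^{-6d},$$
again for large $R_0$. Fix such an $R_0$. Then take $\varepsilon>0$ so small that $|\Phi(0)|_m\le R_0^{-6d}$, which starts the induction.

Finally, $|\hat u_n|_0\le cR_n^{-6d}$ and $|\hat u_n|_{2k}\le c_kR_n^{3d}$. By interpolation, $|\hat u_n|_k\le c_kR_n^{-3d/2}$ for every $k$. So $u_n$ converges in $C^\infty(\Pi)$ to a solution of $\Phi(u)=0$. ∎

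### D. The Attainable Poincaré Maps

**Theorem 12.** *Let $x_0,y_0,z_0,T>0$, and let $Q$ be a smooth $\mathbb R^2$-valued map defined near $v^*$, with $Q(v^*)=v^*$. There is an admissible constraint with $P_h=Q$ on a neighborhood of $v^*$ if and only if*
$$DQ(v^*)\begin{pmatrix}-x_0\\ y_0\end{pmatrix}\ne0. \tag{18}$$
*In that case $\sup|h-z_0|$ can be made arbitrarily small, at the cost of shrinking the neighborhood.*

*Proof.* In the coordinates $a$, condition (18) reads $\partial_{a_1}Q(0)\ne0$. If the first column of (5) vanished, then $A(1)=A'(1)=0$, contradicting $CA'-C'A=1$. So (18) is necessary.

Conversely, by Proposition 4 and the implicit function theorem, there is a smooth $E$ with $E(0)=0$ and $\Psi(E(a),a_2)=Q(a)$ near $0$. Condition (18) gives $\partial_{a_1}E(0)\neq0$. Proposition 11 provides an admissible $G$ with $E_G=E$ near $0$, and Proposition 3 provides $h$. ∎

**Corollary 13.** *The following hold for all $x_0,y_0,z_0,T>0$.*

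*(i) Some admissible constraint satisfies $P_h(P_h(v))=v^*$ for all $v$ near $v^*$. None satisfies $P_h(v)=v^*$ for all $v$ near $v^*$.*

*(ii) Every real monic quadratic is the characteristic polynomial of $DP_h(v^*)$ for some admissible constraint.*

*(iii) For some admissible constraint and all $v$ near $v^*$, the next step has the same initial forward velocity, and its synchronization measure $L=\dot x\dot y+\omega^2x_0y_0$ is exactly zero. The motion is periodic from then on.*

*Proof.* Let
$$Q(v)=v^*+\begin{pmatrix}0&1\\-b_0&-b_1\end{pmatrix}(v-v^*).$$
This satisfies (18) for all real $b_0,b_1$, which proves (ii). The case $b_0=b_1=0$ proves the first claim in (i), and a constant map violates (18). For (iii), take $Q(\dot x,\dot y)=(\dot x,\,-\omega^2x_0y_0/\dot x)$. It fixes $v^*$, satisfies (18), and has $Q\circ Q=Q$. ∎

By Theorem 7, the constraint in (i) cannot be upright when $2\beta+4\mu<1$.

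## V. Conclusion

For the point-mass biped with the level gait and the discrete phase of [1], holonomic leg-length constraints produce exactly those local Poincaré maps that satisfy (18). Two steps are necessary and sufficient for exact local recovery, at every step width and speed. Height functions can always stabilize the gait, but cannot bring the spectral radius below $\rho_*$.

The realization theorem is an existence result. We have not estimated the size of the neighborhood or the derivatives of the constraint, and the proof does not cover robots with distributed mass, such as the 9-DOF biped of [1].
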